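# Private DNA Sequencing at All Allele Frequencies: The Price of a Single Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person can hide a genetic marker from a sequencing laboratory by mixing her DNA with that of $K$ other people. Mazooji, Dong and Shomorony studied the mixing proportions that minimize the mutual information between the marker and the laboratory's observation, and found that they depend on the minor allele frequency $p$. However, one physical mixture is read at every site of the genome. Working in their model of i.i.d. binary alleles and exact observations, we ask what it costs to use the same proportions at all frequencies. We prove that $\Theta(K\log\log K)$ noise individuals are necessary and sufficient for a single mixture to leak, at every $p\in(0,1/2]$, no more than the best mixture of $K$ individuals tuned to that $p$. For frequencies in an interval $[p_0,p_1]\subseteq[1/K,1/2]$, the number is $\Theta\big(K(1+\log\frac{\log p_0}{\log p_1})\big)$. The lower bound follows from a Kraft-type inequality that the leakage exponents of every mixture must satisfy. The upper bound comes from a random construction in which one carrier of a rare allele supplies fair coins to many schemes at once.

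## I. Introduction

A laboratory that sequences a DNA sample learns far more than its customer may wish to disclose. Gholami, Maddah-Ali and Motahari [2], [3] proposed a physical remedy. Before submitting her sample, Alice mixes in the DNA of other individuals whose genotypes are known to her but not to the laboratory. She can later subtract their contribution, while to the laboratory it is noise.

Mazooji, Dong and Shomorony [1] turned the choice of proportions into an optimization problem. At a site with minor allele frequency $p$, Alice's allele $X$ and the alleles $Z_1,\dots,Z_K$ of the noise individuals are i.i.d. $\mathrm{Ber}(p)$. If Alice's weight is scaled to one and the other weights are $\alpha_1,\dots,\alpha_K>0$, then the leakage and its optimal value are

$$I_\alpha(p)=I\Big(X;\,X+\sum_{i=1}^K\alpha_iZ_i\Big),\qquad I_K^*(p)=\inf_\alpha I_\alpha(p).\tag{1}$$

One finding of [1] is that the best weights change considerably with $p$. Equal weights are optimal as $p\to0$, powers of two are optimal at $p=1/2$, and numerical search produces other patterns in between.

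Alice, however, prepares only one tube. The same weights act at every site, and the sites she cares about may include both common variants and very rare mutations. This leads to our question: *how many noise individuals does one mixture need in order to leak at most $I_K^*(p)$ at every frequency $p$ simultaneously?*

Two answers suggest themselves. A well-chosen mixture might be nearly optimal everywhere, in which case $O(K)$ individuals would do. Alternatively, each dyadic range of frequencies between $1/K$ and $1/2$ might need its own individuals, for a total of order $K\log K$. We show that neither is correct, and that the answer is

$$\Theta(K\log\log K).\tag{2}$$

The double logarithm arises because one set of individuals can serve all frequencies from $p^2$ to $p$, and, up to constant factors, no more than that.

Section III states the results. Section V proves the converse, and Section VI gives the construction. In Section VIII we show, under a mild restriction, how the answer changes when Alice's share of the mixture is bounded from below.

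## II. Problem Setting and Preliminaries

A *mixture of size* $K\ge1$ is a vector $\alpha\in(0,\infty)^K$. We write $Z_\alpha=\sum_i\alpha_iZ_i$. As in [1], the laboratory knows $\alpha$ and $p$ and observes $Y=X+Z_\alpha$ exactly. Alice's *share* of the mixture is $1/(1+\sum_i\alpha_i)$. The *leakage exponent* of $\alpha$ is

$$E_\alpha(p)=\log\frac1{I_\alpha(p)}.$$

For a nonempty set $\mathcal P\subseteq(0,1/2]$, let $U_K(\mathcal P)$ be the smallest size of a mixture $\alpha$ such that

$$I_\alpha(p)\le I_K^*(p)\quad\text{for all }p\in\mathcal P.\tag{3}$$

By data processing, adding individuals to a mixture never increases its leakage.

It is convenient to work with total variation distance. For a finitely supported real random variable $V$, let

$$\tau(V)=d_{\rm TV}(V,V+1).$$

Adding an independent variable to $V$ cannot increase $\tau$. By convexity, $\tau(V)$ is also at most the average of $\tau$ over the conditional laws of $V$ given any side information. The following estimates are proved in the Appendix.

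**Lemma 1.** *Let $\alpha$ be a mixture of size $K$, let $p\in(0,1/2]$, and write $\tau=\tau(Z_\alpha)$.*

*(a) $p\tau^2\le I_\alpha(p)\le H(p)\tau$.*

*(b) $I_\alpha(p)\ge p\log\big(1+\frac1{e^{3Kp}-1}\big)\ge pe^{-3Kp}$.*

*(c) If at least $n\ge1$ of the weights equal $1$, then $I_\alpha(p)\le p\log\big(1+\frac4{np}\big)$. If also $np\ge1$, then $I_\alpha(p)\le6p\tau^{2/3}$.*

*(d) $\tau$ is at least Alice's share.*

Since $H(p)\le\log2<1$ and $H(p)\le p\log(e/p)$, parts (a) and (b) give

$$c\log(1/p)\le E_\alpha(p)\le\log(1/p)+3Kp.\tag{4}$$

In particular, $E_\alpha(p)$ is bounded below by a positive constant. We use this to absorb additive constants in lower bounds on $E_\alpha$.

**Notation:** Logarithms are natural unless a base is shown. $H(p)$ is the binary entropy, $q=1-p$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

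## III. Main Results

**Theorem 2.** *For $K\ge3$,*

$$U_K\big((0,1/2]\big)\asymp K\log\log K.$$

*Moreover, for $K\ge2$ and $1/K\le p_0\le p_1\le1/2$,*

$$U_K\big([p_0,p_1]\big)\asymp K\Big(1+\log\frac{\log p_0}{\log p_1}\Big).$$

Theorem 2 follows from a description of how privacy can be traded between frequencies. The natural measure on frequencies turns out to be

$$d\nu(p)=\frac{dp}{p\log(1/p)},\qquad\text{so that}\qquad\nu([p_0,p_1])=\log\frac{\log p_0}{\log p_1}.$$

We partition $(0,1/2]$ into the *bands*

$$\mathcal B_r=\big(2^{-2^{r+1}},\,2^{-2^r}\big],\qquad r=0,1,2,\dots,$$

each of which has $\nu$-measure $\log 2$. Our main converse is the following.

**Theorem 3 (Kraft-type inequality).** *Let $\alpha$ be any mixture of size $K\ge2$. For every $x\in(1/2,1]$, with $p_n=x2^{-n}$,*

$$\sum_{n=1}^{\lfloor\log_2K\rfloor}\frac1n\cdot\frac{E_\alpha(p_n)}{Kp_n}\le C.\tag{5}$$

*Consequently,*

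$$\int_{1/K}^{1/2}\frac{E_\alpha(p)}{Kp}\,d\nu(p)\le C.\tag{6}$$

Thus, if $E_\alpha(p)\ge w_rKp$ on each band $\mathcal B_r$ contained in $[1/K,1/2]$, then these $w_r$ have bounded sum. Up to constants, this is the only restriction on such guarantees.

**Theorem 4.** *Let $K\ge2$, and let $w_0,w_1,\ldots\ge0$ satisfy $\sum_rw_r\le1$. There is a mixture of size $K$ with integer weights such that*

$$I_\alpha(p)\le Cp\,e^{-cw_rKp}\quad\text{for all }r\text{ and all }p\in\mathcal B_r\text{ with }p\ge1/K.$$

Taking a single $w_r$ equal to one shows that a tuned mixture attains an exponent of order $Kp$:

$$\log\frac1{I_K^*(p)}\ge cKp\qquad(1/K\le p\le1/2).\tag{7}$$

As $K\to\infty$, Theorems 3 and 4 give an integral test for how much of this exponent one sequence of mixtures can retain.

**Corollary 5.** *Let $\eta:(0,1/2]\to[0,1]$ be nondecreasing. There exist $a>0$ and mixtures $\alpha^{(K)}$ of size $K$ with*

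$$\liminf_{K\to\infty}\frac{E_{\alpha^{(K)}}(p)}K\ge a\,p\,\eta(p)\quad\text{for every }p\in(0,1/2]$$

*if and only if $\int\eta\,d\nu<\infty$.*

For example, as $p\to0$, an exponent per individual of order $p/(\log\log\frac1p)^{1+\varepsilon}$ is attainable for every $\varepsilon>0$. An exponent of order $p/\log\log\frac1p$ is not.

We also determine the worst-case cost of protecting a panel of $M$ markers.

**Corollary 6.** *If $K\ge2$ and $|\mathcal P|\le M$, then $U_K(\mathcal P)\le CK\log(2M)$. If $\mathcal P=\{2^{-1},\dots,2^{-M}\}$ and $K\ge2^M$, then $U_K(\mathcal P)\ge cK\log(2M)$.*

## IV. Connection to Prior Work

The closest work is [1], from which we take the model. It bounds $I_K^*(p)$ from below by the leakage under geometric noise and compares this bound numerically with schemes selected separately for each $p$. Lemma 1(b) is a variant of its observation that $Y=0$ reveals $X$. The scheme of [2] is required to protect many sites with different frequencies, but it uses equal proportions, and its leakage decays only polynomially in $K$. The scheme of [3] uses powers of two. Ye, Cho and El Rouayheb [4] hide genotypes by erasing parts of a sequence that has already been read, which is a different mechanism. To our knowledge, the tradeoff between frequencies for one mixture has not been studied.

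Inequality (5) is analogous to the converses for priority encoding transmission [5] and symmetrical multilevel diversity coding [6], and we borrow their strategy of telescoping normalized entropies across levels. In those erasure problems, the required monotonicity is Han's inequality [7]. Here the set of carriers is hidden, and the correct normalization is $H(p)$ instead of $p$. Lemma 7 supplies the corresponding estimate, and one of its steps is a symmetry argument in the style of Han's.

Several related entropy comparisons are known. Samorodnitsky [8] and Erez, Ordentlich and Shamai [9] compare Bernoulli noise with erasures. Wu [10] proves that time sharing is optimal for linear lossy encoding of a Bernoulli source over $\mathbb F_2$. Li [11] compares Rényi entropies of a weighted Bernoulli sum at a fixed bias. We do not use these results, since we need to compare two different biases for arbitrary integer weights.

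Our construction combines two classical ideas. Conditioning on the number of ones turns biased coins into uniform randomness, as in Elias's extractor [12]. Random subset sums are close to uniform by a second moment argument, as in the work of Impagliazzo and Naor [13].

## V. Proof of Theorem 3

If the leakage at frequency $p$ is small, then the low-order binary digits of $Z_\alpha$ are nearly uniform given the high-order ones. Discarding them therefore removes entropy. We start from a rare frequency, double it repeatedly, and discard the uniform digits at each step. The entropy of the remaining digits, as a fraction of $KH(p)$, starts below one and cannot become negative.

We must show that doubling $p$ does not restore what was discarded. A bound allowing the entropy to grow by a factor $2$ would not be enough. At $p=2^{-n}$ we have $H(2p)/H(p)\approx2(1-1/n)$, and the correction $1/n$ is as large as the effect we want to measure. The next lemma recovers this correction.

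**Lemma 7.** *Let $\beta_1,\dots,\beta_K$ belong to an abelian group, and let $F(p)=H(\sum_i\beta_iZ_i)$ with $Z_i$ i.i.d. $\mathrm{Ber}(p)$. If $j\ge1$ is an integer and $\theta=2^jp\le1/2$, then*

$$\frac{F(2p)}{2Kp}\le\Big(1-\frac1j\Big)\frac{F(p)}{Kp}+\frac{\log(e/\theta)}j+2\theta.\tag{8}$$

*Proof.* For each $i\in[K]$, take fair bits $B_{i,1},\dots,B_{i,j+1}$ and a variable $W_i\sim\mathrm{Ber}(2\theta)$, all independent. Define

$$T_i=B_{i,1}\cdots B_{i,j},\qquad Z_i'=T_iB_{i,j+1}W_i,\qquad Z_i''=T_i(1-B_{i,j+1})W_i.$$

Then $Z_i'$ and $Z_i''$ are $\mathrm{Ber}(p)$, and their sum $T_iW_i$ is $\mathrm{Ber}(2p)$. Let $V'=\sum_i\beta_iZ_i'$, $V''=\sum_i\beta_iZ_i''$ and $V=V'+V''$. Write $B_l=(B_{i,l})_{i\in[K]}$ and $R=(B_1,\dots,B_j)$. We bound the two terms in

$$F(2p)=H(V|R)+I(V;R).$$

The pair $(V,R)$ is independent of $B_{j+1}$, and complementing $B_{j+1}$ interchanges $V'$ and $V''$. Hence

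$$H(V|R)=H(V|R,B_{j+1})\le2H(V'|R,B_{j+1}).\tag{9}$$

For the second term,

$$I(V;R)\le I(V',V'';R)\le2F(p)-2H(V'|R)+I(V';V''|R).\tag{10}$$

Given $R$, the pairs $(Z_i',Z_i'')$ are independent across $i$, and they vanish when $T_i=0$. When $T_i=1$, the two coordinates are $\mathrm{Ber}(\theta)$ with correlation $-\theta/(1-\theta)$. The mutual information between two bits is at most their $\chi^2$-information, which equals their squared correlation. By data processing,

$$I(V';V''|R)\le K2^{-j}\cdot4\theta^2=4Kp\theta.$$

Adding (9) and (10) now gives

$$F(2p)\le2F(p)-2I(V';B_{j+1}|R)+4Kp\theta.\tag{11}$$

It remains to bound $I(V';B_{j+1}|R)$ from below. The vectors $B_1,\dots,B_{j+1}$ are i.i.d., and $V'$ depends on them symmetrically. For each $l\le j$, independence and then symmetry give

$$I(V';B_l|B_1,\dots,B_{l-1})\le I\big(V';B_l\,\big|\,(B_k)_{k\ne l}\big)=I(V';B_{j+1}|R).$$

Summing over $l$ and using $H(V'|R)\le H(Z_1',\dots,Z_K'|R)=K2^{-j}H(\theta)$, we obtain

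$$j\,I(V';B_{j+1}|R)\ge I(V';R)\ge F(p)-Kp\log(e/\theta).$$

Substituting into (11) proves (8). ∎

Now fix $x\in(1/2,1]$ and set

$$N=\lfloor\log_2K\rfloor,\qquad p_n=x2^{-n},\qquad b_n=\frac1{nKp_n}.$$

We have $b_1=b_2$, $b_{n-1}\le\frac34b_n$ for $n\ge3$, and $b_N\le2/N$. Therefore

$$\sum_{n=1}^Nb_n\le\frac{10}N\le\frac C{\log K}.\tag{12}$$

For $n\ge2$, apply Lemma 7 at $p=p_n$ with $j=n-\lceil\log_2n\rceil$. Then $n/3\le j\le n$ and $1/(4n)<\theta\le1/n$. Dividing (8) by $n-1$ yields

$$b_{n-1}F(p_{n-1})\le b_nF(p_n)+\varepsilon_n,\qquad\varepsilon_n=\frac{3\log(4en)+2}{n(n-1)}.\tag{13}$$

The errors $\varepsilon_n$ are summable.

We apply (13) to the high-order digits of $Z_\alpha$. For $L\in\{1,2,4,\dots\}$, let $F_L(p)=H(\lfloor Z_\alpha/L\rfloor)$ at frequency $p$. With $\beta_i=\lfloor\alpha_i/L\rfloor$,

$$\lfloor Z_\alpha/L\rfloor-\sum_i\beta_iZ_i\in\{0,\dots,K-1\}.$$

Hence $F_L$ and the corresponding $F$ differ by at most $\log K$ at every frequency, and (13) gives

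$$b_nF_L(p_n)\le b_{n+1}F_L(p_{n+1})+\varepsilon_{n+1}+(b_n+b_{n+1})\log K.\tag{14}$$

For $n\le N$, let $\tau_n>0$ be the value of $\tau(Z_\alpha)$ at frequency $p_n$, and let $L_n$ be the largest power of two not exceeding $\tau_n^{-1/2}$. Put $L_{N+1}=1$ and $\ell_n=\log L_n$. Lemma 10 in the Appendix says that discarding digits below $L_n$ removes nearly the full amount of entropy:

$$F_{L_{n+1}}(p_n)\ge F_{L_n}(p_n)+\ell_n-\ell_{n+1}-2.\tag{15}$$

This holds whether or not $L_{n+1}\le L_n$.

Let $\psi_n=b_nF_{L_n}(p_n)\ge0$. For $n<N$, combining (15) with (14) at $L=L_{n+1}$ gives

$$b_n(\ell_n-\ell_{n+1})\le\psi_{n+1}-\psi_n+\varepsilon_{n+1}+2b_n+(b_n+b_{n+1})\log K.$$

For $n=N$, we have $b_NF_1(p_N)\le b_NKH(p_N)\le\log(e/p_N)/N\le3$, so (15) gives

$$b_N(\ell_N-\ell_{N+1})\le3-\psi_N+2b_N.$$

Summing over $n$ and using (12),

$$\sum_{n=1}^Nb_n(\ell_n-\ell_{n+1})\le3+\sum_{n\ge2}\varepsilon_n+2(1+\log K)\sum_{n=1}^Nb_n\le C.$$

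The left side equals $b_1\ell_1+\sum_{n=2}^N(b_n-b_{n-1})\ell_n$, which is at least $\frac14\sum_{n=3}^Nb_n\ell_n$. Thus $\sum_{n=3}^Nb_n\ell_n\le C$.

By Lemma 1(a) and the inequality $2L_n>\tau_n^{-1/2}$,

$$E_\alpha(p_n)\le\log(1/p_n)+2\log(1/\tau_n)\le4\ell_n+C\log K.$$

Together with (12), this bounds the sum of the terms $n\ge3$ in (5). The terms $n\le2$ are bounded by (4) and (12). This proves (5).

Finally, integrate (5) against $dx/x$ over $(1/2,1]$. The points $p_n$ sweep out $(2^{-N-1},1/2]\supseteq[1/K,1/2]$, and $\log(1/p_n)\ge n\log2$. This proves (6). ∎

## VI. The Cube Scheme

Suppose that a group of $2^d$ individuals contains exactly one carrier of the minor allele. The carrier's identity is then a string of $d$ independent fair bits. If the weights in the group form a combinatorial cube, each bit multiplies its own coefficient, and so each bit can be given to a different scheme. When $p\le2^{-d}$, a carrier is alone in its group with probability at least $1/e$. The same individuals can therefore run $d$ schemes in parallel.

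**Proposition 8.** *Let $n\ge0$ and $d\ge1$ be integers, and let $t_1,\dots,t_d\ge0$ be given targets. There are positive integers $a_1,\dots,a_n$, each at most $1+\sum_le^{t_l}$, such that*

$$\tau\Big(\sum_{i=1}^na_iZ_i\Big)\le Ce^{-t_l/144}$$

*for every $l\in[d]$ and every $p\le2^{-d}$ with $np\ge t_l$.*

*Proof.* Form $m=\lfloor n2^{-d}\rfloor$ groups of size $2^d$, and give weight $1$ to the remaining individuals. Label the members of group $v$ by the strings $s\in\{0,1\}^d$, and set

$$a_{v,s}=1+\sum_{l=1}^ds_l\gamma_{l,v}.$$

We choose the positive integers $\gamma_{l,v}$ separately for each $l$. If $t_l<12$ or $t_l>n2^{-d}$, the claim for $l$ is trivial or vacuous, and we take $\gamma_{l,v}=1$.

Otherwise, let $k=\lfloor t_l/12\rfloor$, so that $1\le k\le m$ and $m\ge n2^{-d-1}$. Draw $\gamma_{l,1},\dots,\gamma_{l,m}$ independently from the distribution in Lemma 11 of the Appendix. By that lemma and linearity of expectation, some outcome satisfies $\gamma_{l,v}\le e^k$ and

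$$\binom mk^{-1}\sum_{S\subseteq[m],\,|S|=k}\tau\Big(\sum_{v\in S}\gamma_{l,v}B_v\Big)\le Ce^{-k/12},\tag{16}$$

where the $B_v$ are independent fair bits. Fix such an outcome. It does not depend on $p$.

Now let $p\le2^{-d}$ with $np\ge t_l$. Call a group *single* if it contains exactly one carrier. The groups are single independently, each with probability

$$2^dp(1-p)^{2^d-1}\ge2^dp/e.$$

The expected number of single groups is therefore at least $np/(2e)\ge2k$. By the Chernoff bound, there are fewer than $k$ of them with probability at most $e^{-k/4}$.

If there are at least $k$, choose $k$ of them uniformly at random. By symmetry, the resulting set $S$ is a uniform $k$-subset of $[m]$. Condition on $S$, on all alleles outside the groups in $S$, and on all bits other than the $l$th in the labels of the carriers in $S$. The remaining $k$ bits are independent and fair. The conditional law of $\sum_ia_iZ_i$ is thus a translate of the law of $\sum_{v\in S}\gamma_{l,v}B_v$. By convexity of $\tau$ and (16),

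$$\tau\Big(\sum_ia_iZ_i\Big)\le e^{-k/4}+Ce^{-k/12}\le Ce^{-t_l/144}.\qquad∎$$

The band $\mathcal B_r$ lies in $(0,2^{-d}]$ for $d=2^r$, and it consists of exactly $d$ dyadic ranges $(2^{-l-1},2^{-l}]$, with $d\le l<2d$. Apply Proposition 8 with the $d$ targets $n2^{-l-1}$, and call the result a *population of size $n$ for $\mathcal B_r$*. Each $p\in\mathcal B_r$ has a target in $[np/2,np]$. Hence every mixture containing this population satisfies

$$\tau(Z_\alpha)\le Ce^{-np/288}\quad\text{for all }p\in\mathcal B_r.\tag{17}$$

*Proof of Theorem 4.* For each $r$, use a population of size $\lfloor w_rK/2\rfloor$ for $\mathcal B_r$. Give weight $1$ to the other individuals, of whom there are at least $K/2$. For $p\ge2/K$, the result follows from (17) and the second bound in Lemma 1(c). For $1/K\le p<2/K$, the first bound in Lemma 1(c) gives $I_\alpha(p)\le p\log9$, which suffices because $w_rKp\le2$. ∎

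## VII. Proof of Theorem 2 and the Corollaries

*Upper bounds in Theorem 2.* Suppose that $J$ bands meet $\mathcal P\cap[1/K,1/2]$, and let $A\ge80$ be a sufficiently large absolute integer. Take $AK$ individuals of weight $1$, together with a population of size $AK$ for each of these bands.

If $Kp\le1$, then $e^{3Kp}-1\le20Kp\le AKp/4$. Parts (b) and (c) of Lemma 1 then give $I_\alpha(p)\le I_K^*(p)$. If $p\in\mathcal P$ and $Kp\ge1$, the same two parts and (17) give

$$I_\alpha(p)\le Cp\,e^{-AKp/432}\le pe^{-3Kp}\le I_K^*(p).\tag{18}$$

Thus $U_K(\mathcal P)\le AK(J+1)$. An interval $[p_0,p_1]$ meets at most $2+\nu([p_0,p_1])/\log2$ bands. This proves both upper bounds.

*Lower bounds in Theorem 2.* Let $\alpha$ have size $K'$ and satisfy (3) on $[p_0,p_1]$. We first show that $K'\ge cK$. Fix $p$ in the interval. Apply Lemma 1(b) to $\alpha$, and bound $I_K^*(p)$ from above by Lemma 1(c) and by Theorem 4. This gives

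$$e^{3K'p}-1\ge Kp/4\qquad\text{and}\qquad3K'p\ge cKp-C.$$

The second inequality gives $K'\ge cK$ when $Kp$ exceeds a large constant, and the first gives it otherwise.

Now enlarge $\alpha$, if necessary, to size $K''=\max\{K,K'\}\le CK'$. By (3) and (7), $E_\alpha(p)\ge cKp$ on $[p_0,p_1]\subseteq[1/K'',1/2]$. Inequality (6) then gives

$$\frac{K}{K''}\,\nu([p_0,p_1])\le C.$$

Together with $K'\ge cK$, this proves the lower bound for intervals. The bound for $(0,1/2]$ follows by restricting to $[1/K,1/2]$. ∎

*Proof of Corollary 5.* For necessity, apply Fatou's lemma to (6) on $[\delta,1/2]$ and let $\delta\to0$. For sufficiency, monotonicity of $\eta$ gives

$$\sum_{r\ge0}\eta(2^{-2^r})\le\sigma:=1+\frac1{\log2}\int\eta\,d\nu.$$

Apply Theorem 4 with $w_r=\eta(2^{-2^r})/\sigma$. ∎

*Proof of Corollary 6.* The frequencies above $2^{-M}$ lie in at most $1+\log_2M$ bands, which we treat as in the proof of Theorem 2. A single application of Proposition 8 handles all the others: take $n=AK$, $d=M$, and the target $np$ for each such $p\in\mathcal P$. Estimate (18) then applies to these frequencies as well, and the upper bound follows.

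For the lower bound, repeat the argument for Theorem 2 with (5) at $x=1$ in place of (6). It gives $K'\ge cK\sum_{n\le M}1/n$. ∎

## VIII. Discussion

### A. Assumptions on the Model

Our results concern the leakage at each site in the model of [1]. They do not account for dependence between sites or for related noise individuals. The converse applies to all positive real weights, while the construction uses integers. The construction is probabilistic and its constants are large, so we make no claim about performance at small $K$.

The assumption of exact observations is important. By parts (a) and (d) of Lemma 1, leakage that is exponentially small in $K$ at a fixed $p$ forces Alice's share to be exponentially small too. We next examine what happens when this is not allowed.

### B. Universality with a Utility Constraint

Following [1], call a mixture *feasible* if Alice's share is at least $\kappa$. Let $E^*_{K,\kappa}(p)$ be the supremum of $E_\alpha(p)$ over feasible mixtures of size $K$. Here we keep $K$ fixed and measure the price of universality by the loss in the exponent.

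**Theorem 9.** *Let $K\ge2$ and $0\le\kappa\le K^{-4}$. Put $\Lambda=\log(1/\kappa)\in(0,\infty]$ and $p_\kappa=\min\{1/2,\Lambda/K\}$. Then, for $p\in(0,1/2]$,*

$$E^*_{K,\kappa}(p)\asymp\min\{Kp,\Lambda\}+\log(1/p),\tag{19}$$

*and*

$$\inf_{\alpha\text{ feasible}}\ \sup_{0<p\le1/2}\frac{E^*_{K,\kappa}(p)}{E_\alpha(p)}\asymp1+\log\frac{\log K}{\log(1/p_\kappa)}.\tag{20}$$

*Proof.* We use Proposition 8 only with $d\le\log_2K$ and with targets at most $\Lambda/8$. Each weight is then at most $Ke^{\Lambda/8}$, so

$$1+\sum_i\alpha_i\le K^3e^{\Lambda/8}\le e^\Lambda,$$

and the mixtures are feasible.

The upper bound in (19) follows from parts (a), (b) and (d) of Lemma 1. For the lower bound, apply Proposition 8 with $n=K$, $d=1$ and target $\min\{Kp,\Lambda/8\}$, and then use Lemma 1(a) and (4).

For the lower bound in (20), note that $p_\kappa\ge1/K$ and that $E^*_{K,\kappa}(p)\ge cKp$ on $[1/K,p_\kappa]$. By (6), the left side of (20) is at least $c\,\nu([1/K,p_\kappa])$. It is also at least $1$.

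For the upper bound, let $J$ be the number of bands meeting $[1/K,p_\kappa]$, and let $n=\lfloor K/(J+1)\rfloor$. Use a population of size $n$ for each such band, with its targets truncated at $\Lambda/8$. For the frequencies above $p_\kappa$, apply Proposition 8 to $n$ further individuals with $d=1$ and target $\min\{np_\kappa,\Lambda/8\}$. Give weight $1$ to everyone else.

Every $p\ge1/K$ now has an applicable target of size at least $\frac n{8K}\min\{Kp,\Lambda\}$. By Lemma 1(a),

$$E_\alpha(p)\ge\frac{c\min\{Kp,\Lambda\}}{J+1}-C.$$

This also holds trivially for $p<1/K$. Combining it with (4) and (19) gives $E_\alpha(p)\ge cE^*_{K,\kappa}(p)/(J+1)$ for all $p$. Since $J\le2+\nu([1/K,p_\kappa])/\log2$, the result follows. ∎

Without the constraint, (20) shows that the best single mixture of size $K$ loses a factor of order $\log\log K$ in the exponent. In contrast, if $\exp(-K^{1-\varepsilon})\le\kappa\le K^{-4}$ for a fixed $\varepsilon\in(0,1)$, then one feasible mixture is within a factor $O(1+\log(1/\varepsilon))$ of the best feasible exponent at every frequency.

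### C. Concluding Remarks

We have determined, up to constant factors, the cost of protecting an interval of allele frequencies with one mixture, and the worst-case cost of protecting a panel of given size. We have not determined the leading constant in (2), nor the order of $U_K(\mathcal P)$ for every sparse set $\mathcal P$.

Lemma 7 may be useful elsewhere, since it applies to any abelian group and hence to syndromes of linear codes. By (13), the ratio $F(p)/(KH(p))$ is nonincreasing along successive doublings of $p$, up to errors that are summable uniformly in $K$ and the weights. We do not know whether this ratio is exactly nonincreasing on $(0,1/2]$.

## Appendix

### A. Proof of Lemma 1

Let $P_x$ be the law of $Y$ given $X=x$, and let $P=qP_0+pP_1$. Then $d_{\rm TV}(P_0,P_1)=\tau$ and

$$I_\alpha(p)=pD(P_1\|P)+qD(P_0\|P).$$

(a) Pinsker's inequality gives $I_\alpha(p)\ge2pq^2\tau^2+2qp^2\tau^2=2pq\tau^2\ge p\tau^2$. For the upper bound, write $P_x=(1-\tau)Q+\tau Q_x$ with probability measures $Q,Q_0,Q_1$. This exhibits $Y$ as a degraded output of an erasure channel that reveals $X$ with probability $\tau$.

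(b) We have $P_1(Y>0)=1$. Since $q\ge4^{-p}$, we also have $P(Y>0)=1-q^{K+1}\le1-e^{-3Kp}$. By data processing,

$$I_\alpha(p)\ge pD(P_1\|P)\ge p\log\frac1{1-e^{-3Kp}}\ge pe^{-3Kp}.$$

(c) Let $\hat p$ be the average of $X$ and $n$ noise alleles of weight $1$. Then $X\to\hat p\to Y$ is a Markov chain, and $\Pr(X=1\mid\hat p)=\hat p$. Put $\hat q=1-\hat p$. By data processing and Jensen's inequality,

$$I_\alpha(p)\le\mathbb E\Big[\hat p\log\frac{\hat p}p+\hat q\log\frac{\hat q}q\Big]\le p\log\frac{\mathbb E\hat p^2}{p^2}+q\log\frac{\mathbb E\hat q^2}{q^2}\le p\log\Big(1+\frac1{np}\Big)+\frac pn.$$

The first claim follows because $(1+\frac1{np})e^{1/n}\le(1+\frac1{np})(1+\frac2n)\le1+\frac4{np}$.

For the second claim, let $\Delta=\Pr(X=1\mid Y)-p=\mathbb E[\hat p-p\mid Y]$. Then $\mathbb E|\Delta|=2pq\tau$. With $\mu=(n+1)p\ge1$, the fourth central moment of the binomial distribution gives

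$$\mathbb E\Delta^4\le\mathbb E(\hat p-p)^4\le\frac{\mu+3\mu^2}{(n+1)^4}\le4p^4.$$

Bounding relative entropy by $\chi^2$-divergence and applying Hölder's inequality,

$$I_\alpha(p)\le\frac{\mathbb E\Delta^2}{pq}\le\frac2p(\mathbb E|\Delta|)^{2/3}(\mathbb E\Delta^4)^{1/3}\le6p\tau^{2/3}.$$

(d) The variables $Z_\alpha$ and $Z_\alpha+1$ take values in $[0,1+\sum_i\alpha_i]$, and their means differ by $1$. Hence $1\le\tau\,(1+\sum_i\alpha_i)$. ∎

### B. Auxiliary Lemmas

**Lemma 10.** *Let $V$ be a finitely supported real random variable, and let $L,L'\in\{1,2,4,\dots\}$ with $L\le\tau(V)^{-1/2}$. Then*

$$H(\lfloor V/L'\rfloor)\ge H(\lfloor V/L\rfloor)+\log(L/L')-2.$$

*Proof.* If $L'\ge L$, the claim holds because $\lfloor V/L\rfloor$ takes at most $L'/L$ values given $\lfloor V/L'\rfloor$.

Suppose that $L'<L$. Replacing $V$ by $\lfloor V\rfloor$ changes neither entropy and does not increase $\tau$, so we may assume that $V$ is an integer with pmf $f$. Let $\bar V$ have the pmf $\bar f$ obtained by averaging $f$ over each block $\{kL,\dots,kL+L-1\}$. At any point of a block, $|f-\bar f|$ is at most the sum of the absolute differences of consecutive values of $f$ in that block. Thus

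$$\|f-\bar f\|_1\le L\sum_y|f(y)-f(y-1)|=2L\tau(V)\le2/L.$$

The two pmfs give equal mass to each block. We can therefore couple $V$ and $\bar V$ so that they always lie in the same block $J=\lfloor V/L\rfloor$ and differ with probability at most $1/L$. Given $J$, the variable $\lfloor\bar V/L'\rfloor$ is uniform on $L/L'$ values. By Fano's inequality,

$$\log(L/L')=H\big(\lfloor\bar V/L'\rfloor\,\big|\,J\big)\le H\big(\lfloor V/L'\rfloor\,\big|\,J\big)+\log2+\frac{\log L}L.$$

The last two terms sum to less than $2$. Since $J$ is a function of $\lfloor V/L'\rfloor$, the claim follows. ∎

**Lemma 11.** *Let $k\ge1$ and $L=\lceil(4/3)^{k/3}\rceil\le e^k$. Let $\gamma_1,\dots,\gamma_k$ be independent and uniform on $[L]$, and let $B_1,\dots,B_k$ be independent fair bits. Then*

$$\mathbb E_\gamma\,\tau\Big(\sum_{v=1}^k\gamma_vB_v\Big)\le Ce^{-k/12},$$

*where $\tau$ is computed with $\gamma$ fixed.*

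*Proof.* For fixed $\gamma$, the difference between the pmf of the sum and its unit shift is supported on at most $kL+2$ points. By Cauchy–Schwarz and Parseval,

$$\tau^2\le\frac{kL+2}4\int_{-1/2}^{1/2}|1-e^{2\pi i\xi}|^2\prod_{v=1}^k\cos^2(\pi\gamma_v\xi)\,d\xi.$$

The range $|\xi|<1/L$ contributes at most $8\pi^2/(3L^3)$ to the integral. For $1/L\le|\xi|\le1/2$, summing a geometric series gives

$$\mathbb E\cos^2(\pi\gamma_v\xi)\le\frac12+\frac1{4L|\xi|}\le\frac34.$$

By independence and the choice of $L$,

$$\mathbb E_\gamma\tau^2\le\frac{kL+2}4\Big(\frac{8\pi^2}{3L^3}+4\Big(\frac34\Big)^k\Big)\le Ck\Big(\frac34\Big)^{2k/3}.$$

Taking square roots and using $\frac13\log\frac43>\frac1{12}$ completes the proof. ∎
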